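\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ICA}{\mathsf{ICA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bx}{\mathrm{box}}
\DeclareMathOperator*{\avg}{avg}

\title{Asymptotically Tight Hardness for Allocating Small Indivisible Items\\ with Concave-Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study welfare maximization with indivisible items when each agent values her bundle by a non-decreasing concave function of its additive utility. Kell and Sun gave algorithms whose loss is the \emph{local curvature} of these functions, together with a matching integrality gap. We show that \emph{it is NP-hard to reduce this loss by any constant factor}, provided that agents may have different weights and the curvature is attained at a utility level that is a sufficiently large multiple of the largest item. In particular, unless $\mathrm{P}=\mathrm{NP}$, the best guarantee for budgeted allocation with bid-to-budget ratio $\beta$ is a $1-\beta/4+o(\beta)$ fraction of the optimum as $\beta\to0$. The previous NP-hardness bound was $1-\beta/16$. We obtain matching bounds of the same kind for every piecewise-linear valuation whose first segment is sufficiently long compared to the items, and for smooth Asymmetric Nash Welfare as the smoothing parameter tends to infinity.
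\end{abstract}

\section{Introduction}

When agents have diminishing returns, indivisibility has a price. An optimal fractional allocation may leave an agent partway between two utility levels that differ by one item, and rounding then moves her from the graph of her valuation down to a secant. Must an efficient algorithm pay this price even when some integral allocation avoids it? Or is the loss only an artifact of comparing against a fractional relaxation?

We consider these questions for \emph{Indivisible Allocation with Concave-Additive Valuations} ($\ICA$), introduced by Kell and Sun~\cite{KS} as an offline, indivisible version of a model of Devanur and Jain~\cite{DJ}. Agent $i$ has utility $u_{i,j}\ge0$ for item $j$, and a non-decreasing concave valuation $v_i$. We must partition the items so as to maximize $\sum_i v_i(u_i)$, where $u_i$ is the total utility of the items that $i$ receives.

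\medskip\noindent\emph{Motivation and Background.}
Kell and Sun define the local multiplicative curvature $\mu_i$ as the largest ratio between $v_i$ and a secant that is one item wide. The local additive curvature $\alpha_i$ is the largest difference. Their algorithms come arbitrarily close to ratio $\max_i\mu_i$ and to additive error $\sum_i\alpha_i$, and they show that these quantities are the integrality gaps of the assignment convex program.

An integrality gap does not rule out other algorithms, and the curvature bound can sometimes be beaten. For budget-additive valuations with bids as large as the budgets, the curvature is $4/3$, but Kalaitzis~\cite{Kal} achieves a smaller constant. For $v_i(u)=\sqrt u$ the multiplicative curvature is infinite, yet $e/(e-1)$ is achievable~\cite{Von}. In both examples the worst secant lies within one item of the origin. We show that far from the origin the situation is different.

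\subsection{Contributions and Techniques}

Fix a non-decreasing concave function $v:\mathbb R_+\to\mathbb R$ and a rational number $w>0$. A \emph{$(v,w)$-instance} is an $\ICA$ instance in which agent $i$ has valuation $\eta_i v$ and $\max_j u_{i,j}=w$. The weights $\eta_i>0$ are part of the input and sum to $1$. Let $\mu(z,w)$ and $\alpha(z,w)$ be the curvatures of $v$ on the window $[z,z+w]$, and let $\mu$ and $\alpha$ be their suprema over $z$ (see Section~\ref{sec:curv}). On $(v,w)$-instances, the guarantees of~\cite{KS} are $\max_i\mu_i=\mu$ and $\sum_i\alpha_i=\alpha$.

Our main result turns the integrality gap of any window far from the origin into NP-hardness.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a constant $M$ such that the following holds for every non-decreasing concave $v$ and all rational $w>0$ and $z\ge Mw$.
\begin{enumerate}
\item[(i)] If $v\ge0$ and $1<\mu<\infty$, then it is NP-hard to approximate $(v,w)$-instances within ratio $\mu(z,w)-\epsilon(\mu-1)$.
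\item[(ii)] If $0<\alpha<\infty$, then it is NP-hard to approximate $(v,w)$-instances within additive error $\alpha(z,w)-\epsilon\alpha$.
\end{enumerate}
\end{theorem}

The constant $M$ is very large, and the weights in our instances differ by polynomial factors. We make no claim for agents of equal weight.

\subsubsection{Multiplicative Bounds}

The curvature of a piecewise-linear function comes from its breakpoints. Theorem~\ref{thm:main} therefore matches the algorithm as soon as the first segment is many items long.

\begin{theorem}\label{thm:pl}
For every $\epsilon>0$ there is a constant $M'$ such that the following holds. Let $v\ge0$ be non-decreasing, concave, piecewise linear and not affine, with first segment of length at least $M'w$. Then it is NP-hard to approximate $(v,w)$-instances within ratio $1+(1-\epsilon)(\mu-1)$, or within additive error $(1-\epsilon)\alpha$.
\end{theorem}

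The best-studied case is budgeted allocation in which every bid is at most a $\beta$ fraction of the bidder's budget. Chakrabarty and Goel~\cite{CG} and Srinivasan~\cite{Sri} obtain a $1-\beta/4$ fraction of the optimum. We show that the coefficient $1/4$ is optimal.

\begin{theorem}\label{thm:mba}
For every $\epsilon>0$ and every sufficiently small rational $\beta>0$, it is NP-hard to obtain a $1-(1/4-\epsilon)\beta$ fraction of the optimum in budgeted allocation with bid-to-budget ratio $\beta$ and arbitrary budgets. This holds even if all non-zero bids on any one item are equal.
\end{theorem}

\subsubsection{Additive Bounds}

The additive guarantee is also asymptotically optimal for smooth valuations. This includes smooth Asymmetric Nash Welfare, in which $\max_j u_{i,j}=1$ and the objective is $\prod_i(u_i+\omega)^{\eta_i}$ for a smoothing parameter $\omega$.

\begin{theorem}\label{thm:smooth}
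Let $\epsilon>0$.
\begin{enumerate}
\item[(i)] Suppose $v$ is non-decreasing, concave and not affine, and has a bounded continuous second derivative on $\mathbb R_+$. For all sufficiently small rational $w$, it is NP-hard to approximate $(v,w)$-instances within additive error $(1-\epsilon)\alpha$.
\item[(ii)] For all sufficiently large $\omega$, it is NP-hard to approximate smooth Asymmetric Nash Welfare within ratio $e^{(1-\epsilon)\alpha}$. Here $\alpha=(1+o(1))/(8\omega^2)$ is the additive curvature of $\ln(u+\omega)$ at width $1$.
\end{enumerate}
\end{theorem}

Kell and Sun state their Nash-welfare result for $\omega\le1$, a range that part (ii) does not cover. Their general additive algorithm applies to every $\omega>0$ and approaches ratio $e^{\alpha}$, so the exponent in part (ii) is asymptotically tight.

\subsubsection{Overview of the Reduction}

To match the curvature, almost every agent must sit near the worst point of the window in a YES instance, and near an endpoint of the window in a NO instance. We obtain this all-or-nothing behavior in three steps.

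First, we take a high power of an exact cover instance. This gives an assignment problem in which a quadratic ``energy'' has an arbitrarily large gap between the two cases. The energy comes from rare, large fluctuations, so a typical agent would not notice it.

Second, we superimpose many copies of this problem on a tree, where they cause a flow along the edges. The copies span very different numbers of levels, which makes their flows nearly orthogonal \emph{for every choice of assignments}. In the NO case the total flow is then small almost everywhere. In the YES case it is a random walk with small steps, which we can stop at a prescribed value.

Third, we let agents read the flow. An agent passes flow along by exchanging many items of one size for many items of a slightly different size. As on a vernier scale, her utility modulo one item records how much has passed.

\subsection{Related Work}

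Chakrabarty and Goel~\cite{CG} proved that budgeted allocation is NP-hard to approximate within any ratio below $16/15$. For bid-to-budget ratio $\beta$, their reduction rules out any fraction above $1-\beta/16$. This is the closest earlier result to Theorem~\ref{thm:mba}. Viswanathan~\cite{Vis} recently raised $16/15$ to $243/227$ under the Unique Games Conjecture. Kalaitzis et al.~\cite{KMNPS} study the integrality gap of the configuration LP. Our results concern small bids and do not improve these constants for unrestricted bids.

For Nash welfare with additive valuations and no smoothing, ratios below $\sqrt{8/7}$ are NP-hard~\cite{GHM}, and ratios below $(81/65)^{1/3}$ are hard under the Unique Games Conjecture~\cite{Vis}. Feng and Li~\cite{FL} achieve $e^{1/e}+\epsilon$ for asymmetric agents. The smooth objective is due to Fain et al.~\cite{FMS}.

Several of our ingredients have earlier sources. The exact cover instance uses Feige's partition systems~\cite{Fei}. Accumulating coverage losses over the levels of a tree is the idea behind the hardness of Group Steiner Tree, due to Halperin and Krauthgamer~\cite{HK}. The near-orthogonality of different scales on a tree is the phenomenon behind Bourgain's lower bound for embedding trees~\cite{Bou}; see also Matou\v{s}ek and Rabinovich~\cite{MR}. We prove the versions that we need. The only result used in the reduction without proof is the hardness of Label Cover.

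\subsection{Paper Organization}

Section~\ref{sec:prelim} recalls the curvature parameters and sets up the exact cover problem. Section~\ref{sec:tree} carries out the first two steps of the reduction. Section~\ref{sec:ica} constructs the $\ICA$ instance and proves Theorem~\ref{thm:main}. Section~\ref{sec:apps} derives the applications.

\section{Preliminaries}\label{sec:prelim}

We write $\|x\|$ for the distance from $x\in\mathbb R$ to the nearest integer, and $v'$ for the right derivative of $v$.

\subsection{Local Curvature Parameters}\label{sec:curv}

Following~\cite{KS}, define
\[
\mu(z,w)=\sup_{0<p<1}\frac{v(z+pw)}{(1-p)v(z)+pv(z+w)}
\]
and
\[
\alpha(z,w)=\sup_{0<p<1}\bigl[v(z+pw)-(1-p)v(z)-pv(z+w)\bigr].
\]
Let $\mu=\sup_{z\ge0}\mu(z,w)$ and $\alpha=\sup_{z\ge0}\alpha(z,w)$. Widening a window can only lower its secant. So in a $(v,w)$-instance, agent $i$ has curvatures $\mu_i=\mu$ and $\alpha_i=\eta_i\alpha$.

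\begin{lemma}\label{lem:slope}
Let $w=1$, $T\ge2$ and $\Delta=v'(T-1)-v'(T+1)$. Then $\Delta\le32\alpha$. If $v\geq 0$ is not identically zero, then also $\Delta\le32(\mu-1)v(T+1)$.
\end{lemma}

\begin{proof}
For $c\ge1/2$, concavity gives
\[
v(c)-\frac{v(c-\frac12)+v(c+\frac12)}2=\frac12\int_0^{1/2}\bigl(v'(c-r)-v'(c+r)\bigr)\,dr\ge\frac{v'(c-\frac14)-v'(c+\frac14)}8.
\]
The left side is at most $\alpha$, and it is at most $(\mu-1)v(c)$ when $v\ge0$. Sum over the four points $c=T\pm\frac14$ and $c=T\pm\frac34$.
\end{proof}

\subsection{Regular Exact Cover}

A Label Cover instance consists of a bipartite graph on $A\cup B$, label sets $\Sigma$ and $\Gamma$, and a map $\psi_{ab}:\Sigma\to\Gamma$ for each edge $ab$. A labeling of $A$ by $\Sigma$ and of $B$ by $\Gamma$ satisfies $ab$ if $\psi_{ab}$ sends the label of $a$ to the label of $b$. Call the instance \emph{regular} if the graph is biregular and every $\psi_{ab}$ is exactly $(|\Sigma|/|\Gamma|)$-to-one.

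\begin{theorem}[\cite{FHKS,Raz}]\label{thm:lc}
For every $\tau>0$ it is NP-hard to distinguish regular Label Cover instances in which all edges can be satisfied from those in which at most a $\tau$ fraction can be. The two degrees and the sizes $|\Sigma|,|\Gamma|\geq 2$ depend only on $\tau$.
\end{theorem}

These instances are parallel repetitions of the edge-versus-vertex game for $3$-coloring $5$-regular graphs. Before repetition, the degrees are $2$ and $5$, and each map is two-to-one from six labels to three.

\begin{lemma}\label{lem:cover}
For every $\tau>0$ there are integers $s\ge1$ and $R\ge2$ for which the following problem is NP-hard. We are given a universe $U$ and an indexed family $X$ of subsets of size $s$, with each element in exactly $R$ sets. We must distinguish two cases.
\begin{itemize}
\item YES: some subfamily partitions $U$.
\item NO: every subfamily of pairwise disjoint sets covers at most $\tau|U|$ elements.
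\end{itemize}
In the NO case, every $\mathcal A\subseteq X$ satisfies
\begin{equation}\label{eq:overlap}
s|\mathcal A|-\Bigl|\bigcup\mathcal A\Bigr|\ \ge\ \frac1s\Bigl(\Bigl|\bigcup\mathcal A\Bigr|-\tau|U|\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Start from Theorem~\ref{thm:lc}, with degrees $d_A$ and $d_B$. The elements are the pairs $(b,\zeta)$, where $b\in B$ and $\zeta$ maps $\Gamma$ to the neighbors of $b$. For $a\in A$ and $c\in\Sigma$, the set $(a,c)$ consists of the elements $(b,\zeta)$ with $b$ adjacent to $a$ and $\zeta(\psi_{ab}(c))=a$. Each set has size $s=d_Ad_B^{|\Gamma|-1}$, and $|U|=s|A|$. For a fixed element $(b,\zeta)$, each label in $\Gamma$ accounts for $|\Sigma|/|\Gamma|$ sets containing it. So every element lies in $R=|\Sigma|$ sets.

Given a labeling that satisfies all edges, choose for each $a$ the set of its label. The element $(b,\zeta)$ lies in exactly one chosen set, namely that of the vertex to which $\zeta$ maps the label of $b$.

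Conversely, two sets with the same vertex $a$ intersect. So do $(a,c)$ and $(a',c')$ if $\psi_{ab}(c)\ne\psi_{a'b}(c')$ for a common neighbor $b$. A disjoint subfamily therefore labels some vertices of $A$ so that all their edges can be satisfied at once. In the NO case it has at most $\tau|A|=\tau|U|/s$ members.

For \eqref{eq:overlap}, take a maximal disjoint subfamily of $\mathcal A$. Every other member adds at most $s-1$ elements to its union. So the left side is at least $|\mathcal A|-\tau|U|/s$, and $|\mathcal A|\ge|\bigcup\mathcal A|/s$.
\end{proof}

\section{A Gap Problem on Trees}\label{sec:tree}

Fix $\gamma\in(0,1)$ with $1/\gamma$ an integer. Put $\theta=\gamma^3/6$ and $\tau=\theta^3$. Let $(U,X)$ be an instance from Lemma~\ref{lem:cover}, so that $s|X|=R|U|$. Define
\[
h=\Bigl\lceil\frac{s}{\theta^3}\Bigr\rceil,\qquad \lambda=\frac{\gamma}{R^h},\qquad W=\sum_{k=1}^hR^{-k},\qquad \pi_k=\frac{R^{-k}}W,\qquad \nu=\frac{\lambda^2h}{2W}\le1 .
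\]
These constants depend only on $\gamma$.

\subsection{The Product Gadget}

For a word $x\in X^k$ with $k\le h$, let $\bx(x)$ be the set of $e\in U^h$ with $e_i\in x_i$ for all $i\le k$. Each $e\in U^h$ lies in the boxes of exactly $R^h$ words of length $h$. A \emph{routing} divides one unit of mass from each $e$ among these words. Its \emph{density} $d(x)$ is the mass received by $x\in X^h$, multiplied by $|X|^h/|U|^h$. Under the uniform distribution on $X^h$ we have $\E d=1$ and $0\le d\le R^h$.

Call $f:X^h\to\mathbb R$ \emph{feasible} if $f=\lambda(d-1)$ for some routing. A feasible function satisfies $\E f=0$ and $|f|\le\gamma$. Dividing every unit evenly shows that $f=0$ is feasible. Let $f_k$ and $d_k$ denote conditional expectations given the first $k$ letters. The \emph{energy} of $f$ is
\[
\En(f)=\sum_{k=1}^h\pi_k\,\E f_k^2=\frac{\lambda^2}W\sum_{k=1}^hR^{-k}\bigl(\E d_k^2-1\bigr).
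\]

\begin{lemma}\label{lem:energy}
In the YES case, some integral routing gives a function $f^*$ with $\En(f^*)\ge\nu$. In the NO case, every feasible $f$ has $\En(f)\le\gamma^3\nu$.
\end{lemma}

\begin{proof}
In the YES case, send $e$ to the word whose $i$th letter is the set of the partition containing $e_i$. The partition uses a $1/R$ fraction of $X$. Hence $d_k$ equals $R^k$ on an $R^{-k}$ fraction of the words and vanishes elsewhere. This gives $\En(f^*)=(\lambda^2/W)\sum_k(1-R^{-k})\ge\nu$.

Now consider the NO case. The energy is convex in the routing, so we may assume that the routing is integral. Let $e\in U^h$ be uniform, and let $\phi_k$ be the first $k$ letters of the word to which $e$ is sent. Put $q=s/|U|$, so that the box of a word of length $k$ has measure $q^k$. For $x\in X^k$ let
\[
\rho(x)=\Pr[\phi_k=x]/q^k\in[0,1].
\]
Then $d_k(x)=R^k\rho(x)$, and therefore $R^{-k}\E d_k^2=\E\rho(\phi_k)$. Call $x$ \emph{heavy} if $\rho(x)\ge\theta$. For each length, the measures of the boxes of the heavy words sum to at most $1/\theta$. We show that a typical $e$ has few heavy prefixes.

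Fix $k$. For a word $x$ of length $i\le k$, let $C(x)$ be the union of the boxes of the heavy words of length $k$ that extend $x$. Let $c(x)$ be its measure, and put $S_i=\sum_{x\in X^i}c(x)$. Then $S_k\le1/\theta$.

For $i<k$ we have $C(x)=\bigcup_{x'\in X}C(xx')$. Fix all coordinates of $e$ except $e_{i+1}$, with $e_j\in x_j$ for $j\le i$. The corresponding slice of $C(xx')$ is either the set $x'$ or empty. Applying \eqref{eq:overlap} to each slice and averaging gives
\[
\sum_{x'\in X}c(xx')-c(x)\ \ge\ \frac{c(x)-\tau q^i}s .
\]
The left side is also non-negative. We use the displayed bound for heavy $x$ and non-negativity for the others. Since $c(x)\ge\Pr[\phi_i=x\text{ and }\phi_k\text{ is heavy}]$, we obtain
\[
S_{i+1}-S_i\ \ge\ \frac1s\Bigl(\Pr[\phi_i\text{ and }\phi_k\text{ are heavy}]-\frac\tau\theta\Bigr).
\]
Summing over $i$ gives
\[
\sum_{i=1}^{k-1}\Pr[\phi_i\text{ and }\phi_k\text{ are heavy}]\le \frac s\theta+(k-1)\theta^2.
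\]

Let $Z$ be the number of heavy words among $\phi_1,\dots,\phi_h$. Summing the last bound over $k$ yields
\[
\E Z^2\le h+2hs/\theta+h^2\theta^2\le4\theta^2h^2.
\]
Hence $\sum_k\E\rho(\phi_k)\le\theta h+\E Z\le3\theta h$, and so $\En(f)\le6\theta\nu=\gamma^3\nu$.
\end{proof}

\subsection{Tree Definition}

Put
\[
J=\Bigl\lceil\frac4{\gamma\nu}\Bigr\rceil\le\frac5{\gamma\nu},\qquad \Lambda=\max\Bigl\{J^4,\frac{2(h+1)}\gamma\Bigr\},\qquad P=\Lambda\sum_{k=1}^hR^{h-k}.
\]
We first describe the levels of the tree, which are arranged in nested intervals called \emph{blocks}.
\begin{itemize}
\item A block of rank $0$ is a single \emph{test level}.
\item A block of rank $j\ge1$ consists of $h$ phases followed by one \emph{terminal level}. Phase $k$ consists of one \emph{branching level} followed by $\Lambda R^{h-k}$ blocks of rank $j-1$.
\end{itemize}
Thus a block of positive rank has $P$ sub-blocks, and a $\pi_k$ fraction of them lie in phase $k$. The levels $1,\dots,L$ of the tree form one block of rank $J$, so $L$ depends only on $\gamma$. There are $P^J$ test levels and at most $2(h+1)P^{J-1}$ others. Hence all but a $\gamma$ fraction of the levels are test levels. Levels $1$ and $L$ are not test levels.

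Level $1$ contains only the root. A node on a branching level has one child for each letter of $X$. The nodes on level $L$ are leaves, and every other node has one child. The tree has at most $L|X|^L$ nodes. Let $a_1,\dots,a_L$ be a random path from the root, with an independent uniform letter at each branching level. A \emph{random test node} is $a_t$ for an independent, uniformly chosen test level $t$.

Let $I$ be a block of positive rank. Its \emph{own letters} $x_I\in X^h$ are the letters drawn at the start of its $h$ phases. A \emph{group} of $I$ is a maximal set of nodes on its terminal level that agree on all letters other than its own. We identify each group with $X^h$. A \emph{profile} is a function $G$ on the nodes that is feasible on every group and vanishes off the terminal levels. Its \emph{flow} at a node $a$ on level $t$ is
\[
Y(a)=\sum_{t'\ge t}\E\bigl[G(a_{t'})\mid a_t=a\bigr].
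\]

Let $G_I$ be the value of $G$ where the path meets the terminal level of $I$. Feasible functions have mean zero, so
\begin{equation}\label{eq:zero}
\E[G_I\mid a_t]=0\qquad\text{if $I$ starts at level $t$ or later.}
\end{equation}
Only the blocks containing $t$ can therefore contribute to $Y(a_t)$. In particular, $Y(a_1)=0$ and $|Y|\le J$ everywhere. A test level $t$ lies in one block $I_j$ of each rank $j$, and
\begin{equation}\label{eq:decomp}
Y(a_t)=\sum_{j=1}^JZ_j,\qquad\text{where } Z_j=\E[G_{I_j}\mid a_t].
\end{equation}

\subsection{Analysis}

\begin{lemma}\label{lem:treeno}
In the NO case, every profile has $\E|Y(a)|\le3\gamma$ for a random test node $a$.
\end{lemma}

\begin{proof}
We expand the square of \eqref{eq:decomp}, starting with the diagonal terms. Suppose $t$ lies in phase $k$ of $I_j$. Then $a_t$ does not depend on the last $h-k$ own letters of $I_j$. By Jensen's inequality, $\E Z_j^2$ is at most the average of $\E f_k^2$ over the groups of $I_j$, where $f$ is the restriction of $G$ to the group. Given $I_j$, a random test level lies in phase $k$ with probability $\pi_k$. After averaging over $t$, Lemma~\ref{lem:energy} therefore gives $\E Z_j^2\le\gamma^3\nu$.

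Next let $1\le i<j$, and fix $I_j$. The sequence $D_r=\E[G_{I_j}\mid a_r]$ is a martingale bounded by $\gamma$. For a test level $t$ in $I_j$, let $[t_1,t_2]$ be the sub-block $I_{j-1}$ containing it. The block $I_i$ starts at level $t_1$ or later, so $\E[Z_i\mid a_{t_1}]=0$ by \eqref{eq:zero}. Hence
\[
\E[Z_iZ_j]=\E\bigl[Z_i(D_t-D_{t_1})\bigr]\le\gamma\sqrt{\E(D_{t_2}-D_{t_1})^2}.
\]
Martingale increments over disjoint intervals are orthogonal. The quantities under the root therefore sum to at most $\gamma^2$ over the $P$ sub-blocks of $I_j$. A random test level of $I_j$ lies in a uniform sub-block. By Cauchy--Schwarz, the average of $\E[Z_iZ_j]$ over $t$ is at most $\gamma^2/\sqrt P$.

Altogether, $\E Y(a)^2\le J\gamma^3\nu+J^2\gamma^2/\sqrt P\le6\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:treeyes}
In the YES case, for every $p\in(0,1)$ there is a profile that equals $f^*$ or $0$ on each group and has $\E\|Y(a)+p\|\le2\gamma$ for a random test node $a$.
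\end{lemma}

\begin{proof}
Along each path, define a number $H_I$ for every block $I$, from the top rank down. The block of rank $J$ has $H_I=0$. Call $I$ \emph{active} if $-p<H_I<1-p$. For a sub-block $I'$ in phase $k$ of $I$, set
\[
H_{I'}=\begin{cases}H_I+f^*_k(x_I)&\text{if $I$ is active,}\\ H_I&\text{otherwise.}\end{cases}
\]
The value $H_I$ depends only on letters drawn before $I$ starts, so it is constant on each group of $I$. We may therefore define a profile by using $f^*$ on the groups where $I$ is active, and $0$ on the others. By \eqref{eq:decomp}, $Y(a_t)=H_{\{t\}}$ for every test level $t$.

Choose a random test level by descending through uniformly random sub-blocks. The phases chosen at the $J$ ranks are independent with distribution $\pi$. The own letters of the chosen blocks are independent and uniform. So $Y(a)$ is the position at time $J$ of a random walk that starts at $0$ and stops on leaving $(-p,1-p)$. Its steps are independent, with mean zero, variance $\En(f^*)\ge\nu$, and absolute value at most $\gamma$.

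The second moment of the final position equals $\En(f^*)$ times the expected number of steps taken. It is at most $(1+\gamma)^2\le4$. Thus the walk is still inside the interval at time $J$ with probability at most $4/(J\nu)\le\gamma$. Otherwise it ends within $\gamma$ of $-p$ or of $1-p$, and then $\|Y(a)+p\|\le\gamma$.
\end{proof}

\section{Hardness of $\ICA$}\label{sec:ica}

We now prove Theorem~\ref{thm:main}. After rescaling utilities, we may assume $w=1$. Put
\[
N=L/\gamma,\qquad K=2(J+1)N,\qquad M=2K+N+1,\qquad \sigma_t=\frac N{N+t}\in[\tfrac12,1]\quad(1\le t\le L).
\]
Fix rationals $z\ge M$ and $p\in(0,1)$, and let $T=z+p$. Note that $M$ depends only on $\gamma$.

\paragraph{Instance Construction.}
There is one agent for each node of the tree. A node $a$ on level $t$ has weight $\eta_a=\Pr[a_t=a]/L$. Every item has a \emph{size} and a set of \emph{eligible} agents. Its utility to an eligible agent $a$ is its size divided by $\eta_a$, and its utility to everyone else is zero. As $v$ is non-decreasing, we need only consider allocations that give every item to an eligible agent. There are three kinds of items.

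\begin{itemize}
\item \emph{Edge items.} A node $b$ on level $t\ge2$ shares $2K$ items of size $\eta_b\sigma_t$ with its parent. If the parent receives $K+i$ of them, put $F_b=i\sigma_t$. For the root, put $F=0$.

\item \emph{Group items.} For each group and each $e\in U^h$ there are $NR^h$ items. The eligible agents are the nodes $x$ of the group with $e\in\bx(x)$. These agents have equal weights, and each has utility $\lambda/s^h$ for each of these items. An allocation defines a routing in every group, and hence a profile $G$. Since $s|X|=R|U|$, a node $a$ on a terminal level receives utility $N\lambda+NG(a)$ from group items.

\item \emph{Private items.} Each agent has items for which only she is eligible. One has utility $1$ and the rest have utility at most $1$. We choose their total so that, when $F$ and $G$ vanish everywhere, her utility is $z$ if she is not a leaf and $z+pL$ if she is. This is possible because the other items then give her at most $2K+N\le z-1$.
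\end{itemize}
A parent weighs at least as much as its child, so all utilities are at most $1$. We have built a $(v,1)$-instance of polynomial size.

\paragraph{Analysis.}
Write $\E_\eta$ for the average over agents with weights $\eta_a$, and put $y_a=u_a-T$. The welfare is $\E_\eta v(u_a)$. The total size of all items is $T$, so every allocation has $\E_\eta y_a=0$.

For a node $a$ on level $t$, the construction gives
\begin{equation}\label{eq:load}
u_a-z=\avg_{b\text{ child of }a}F_b-F_a+NG(a)+pL\cdot\mathbf 1[t=L],
\end{equation}
where the average is $0$ for a leaf. Summing \eqref{eq:load} along a random path below $a$ yields
\begin{equation}\label{eq:flow}
F_a=NY(a)+p(t-1)-\sum_{t'\ge t}\E[y_{a_{t'}}\mid a_t=a].
\end{equation}

\begin{lemma}\label{lem:yes}
In the YES case, some allocation has $|y_a|\le1$ for all $a$ and $\E_\eta|y_a|\le10\gamma$.
\end{lemma}

\begin{proof}
Allocate the group items according to the profile of Lemma~\ref{lem:treeyes}. This is possible because $f^*$ comes from an integral routing, and $NR^h$ items can be divided evenly among $R^h$ agents.

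For $a$ on level $t$, let $F_a^*=NY(a)+p(t-1)$. Substituting $F^*$ for $F$ in \eqref{eq:load} would give $u_a=T$ for every agent. We round these values using a single uniform $\xi\in[0,1)$:
\[
F_a=\sigma_t\bigl\lfloor F_a^*/\sigma_t+\xi\bigr\rfloor=F_a^*+\sigma_tr_a,\qquad r_a\in(\xi-1,\xi].
\]
The root gets $F=0$. Elsewhere $|F_a|\le NJ+L\le K\sigma_t$, so there are enough edge items. All the errors $\sigma_tr_a$ lie in the interval $(\xi-1,\xi]$, which also contains $0$. By \eqref{eq:load}, $|y_a|\le1$.

Let $a$ be a node on a test level $t$, with child $b$. Then $Y(b)=Y(a)$, and so
\[
\frac{F_b^*}{\sigma_{t+1}}-\frac{F_a^*}{\sigma_t}=Y(a)+p+\frac{2pt}N .
\]
If this number is at distance $D$ from the integers, then $\E_\xi|r_b-r_a|=2D(1-D)\le2D$. Here $D\le\|Y(a)+p\|+2\gamma$. Moreover, $|y_a|=|\sigma_{t+1}r_b-\sigma_tr_a|\le|r_b-r_a|+1/N$. Therefore
\[
\E_\xi|y_a|\le2\|Y(a)+p\|+5\gamma .
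\]
By Lemma~\ref{lem:treeyes}, this averages to at most $9\gamma$ over a random test node. The other nodes have total weight at most $\gamma$. So some value of $\xi$ gives the lemma.
\end{proof}

\begin{lemma}\label{lem:no}
In the NO case, every allocation with $\E_\eta|y_a|\le4$ has $\E_\eta\|u_a-z\|\le14\gamma$.
\end{lemma}

\begin{proof}
By assumption, $\sum_t\E|y_{a_t}|\le4L$. On every level, \eqref{eq:flow} then gives
\[
\E\bigl|F_{a_t}/N-Y(a_t)\bigr|\le5L/N=5\gamma.
\]
By Lemma~\ref{lem:treeno}, a random test node $a$ has $\E|F_a|/N\le8\gamma$.

Let $a$ be a node on a test level $t$, with child $b$. Then $u_a-z=F_b-F_a$. Both $F_a/\sigma_t$ and $F_b/\sigma_{t+1}$ are integers, and hence so is their difference
\[
\Bigl(1+\frac{t+1}N\Bigr)(u_a-z)+\frac{F_a}N .
\]
It follows that $\|u_a-z\|\le|F_a|/N+\gamma|u_a-z|$. Now $\E_\eta|u_a-z|\le5$, and the nodes off the test levels have total weight at most $\gamma$. So $\E_\eta\|u_a-z\|\le8\gamma+5\gamma+\gamma$.
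\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\epsilon/200$, and choose $\gamma\le\delta/14$. Let $\ell$ be the secant line of $v$ through $z$ and $z+1$, and let $\Delta=v'(T-1)-v'(T+1)$. We claim that
\begin{equation}\label{eq:gap}
\OPT\ge v(T)-\delta\Delta\ \text{ in the YES case},\qquad \OPT\le\ell(T)+\delta\Delta\ \text{ in the NO case}.
\end{equation}
Define $\Phi(y)=v(T)+v'(T)y-v(T+y)$. This function is convex and non-negative, and $\Phi(0)=0$. Since $\E_\eta y_a=0$, the welfare of an allocation is $v(T)-\E_\eta\Phi(y_a)$. For $|y|\le1$ we have $\Phi(y)\le\Delta|y|$, so the YES bound follows from Lemma~\ref{lem:yes}.

In the NO case, suppose first that $\E_\eta|y_a|>4$. Then the positive and negative parts $y_a^+$ and $y_a^-$ both have mean greater than $2$. Convexity gives $\Phi(y)\ge\Phi(1)(y^+-1)+\Phi(-1)(y^--1)$. Hence
\[
\E_\eta\Phi(y_a)\ge\Phi(1)+\Phi(-1)\ge p\,\Phi(1-p)+(1-p)\Phi(-p)=v(T)-\ell(T),
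\]
and the welfare is at most $\ell(T)$.

Suppose instead that $\E_\eta|y_a|\le4$. The function $v-\ell$ is non-positive outside $[z,z+1]$. On this interval it is $\Delta$-Lipschitz and vanishes at both ends. Thus $v(u)\le\ell(u)+\Delta\|u-z\|$ for all $u\geq 0$. Averaging and applying Lemma~\ref{lem:no} completes the proof of \eqref{eq:gap}.

For part (ii), choose a rational $p$ with $v(T)-\ell(T)\ge\alpha(z,1)-\delta\alpha$. By Lemma~\ref{lem:slope}, the two bounds in \eqref{eq:gap} differ by at least $\alpha(z,1)-65\delta\alpha$. This exceeds $\alpha(z,1)-\epsilon\alpha$.

For part (i), choose a rational $p$ such that $r=v(T)/\ell(T)$ is at least $\mu(z,1)-\delta(\mu-1)$. Since $v$ is concave and non-negative and $z\ge2$, we have $v(T+1)\le2v(z)\le2\ell(T)$. So $r\le2$, and Lemma~\ref{lem:slope} gives $\delta\Delta\le\kappa\,\ell(T)$ with $\kappa=64\delta(\mu-1)$. If $r\le\kappa$, the claimed ratio is less than $1$ and there is nothing to prove. Otherwise the ratio of the two bounds in \eqref{eq:gap} is at least
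\[
\frac{r-\kappa}{1+\kappa}\ge r-3\kappa\ge\mu(z,1)-193\delta(\mu-1)>\mu(z,1)-\epsilon(\mu-1).
\]
In both parts, an algorithm with the stated guarantee would distinguish the two cases of Lemma~\ref{lem:cover}.
\end{proof}

\section{Applications}\label{sec:apps}

Throughout this section, $M$ is the constant that Theorem~\ref{thm:main} provides for $\epsilon/2$.

\subsection{Piecewise-Linear and Budget-Additive Valuations}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Take $M'=M+1$. A window with $z<Mw$ lies inside the first segment, so it has $\mu(z,w)=1$ and $\alpha(z,w)=0$. Both suprema can therefore be taken over $z\ge Mw$. They are finite, and since $v$ has a breakpoint, $\mu>1$ and $\alpha>0$. By continuity, some rational $z\ge Mw$ has $\mu(z,w)\ge\mu-\frac\epsilon2(\mu-1)$. Theorem~\ref{thm:main}(i) then rules out the ratio $\mu-\epsilon(\mu-1)$. The additive bound follows in the same way from part (ii).
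\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mba}]
We may assume $\epsilon<1/4$. Take $v(u)=\min(u,1)$ and $w=\beta$. An agent of weight $\eta_i$ is a bidder with budget $\eta_i$ and bids $\eta_iu_{i,j}\le\beta\eta_i$. In our construction, every non-zero bid on an item is $\beta$ times its size, so these bids are equal.

On the window $[1-p\beta,\,1+(1-p)\beta]$, the ratio of $v$ to its secant is largest at the breakpoint. There the secant has value $1-p(1-p)\beta$. Hence $\mu=1/(1-\beta/4)$, and
\[
\frac1{1-(1/4-\epsilon)\beta}\le1+(1-4\epsilon)(\mu-1).
\]
Theorem~\ref{thm:pl} rules out this ratio once $\beta\le1/M'$.
\end{proof}

\subsection{Smooth Valuations and Asymmetric Nash Welfare}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The error formula for linear interpolation gives
\begin{equation}\label{eq:interp}
\frac{w^2}8\min_{[z,z+w]}|v''|\ \le\ \alpha(z,w)\ \le\ \frac{w^2}8\max_{[z,z+w]}|v''| .
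\end{equation}
For part (i), fix a rational $z>0$ with $|v''(z)|>(1-\epsilon/2)\sup|v''|$. For all small $w$, this inequality holds throughout $[z,z+w]$, and $z\ge Mw$. Then $\alpha(z,w)\ge(1-\epsilon/2)\alpha$ by \eqref{eq:interp}, and Theorem~\ref{thm:main}(ii) applies.

For part (ii), let $v(u)=\ln(u+\omega)$ and $w=1$. The logarithm of the smooth Nash welfare is the objective of a $(v,1)$-instance. By \eqref{eq:interp},
\[
\frac1{8(\omega+M+1)^2}\le\alpha(M,1)\le\alpha\le\frac1{8\omega^2}.
\]
So $\alpha=(1+o(1))/(8\omega^2)$, and $\alpha(M,1)\ge(1-\epsilon/2)\alpha$ for large $\omega$. Theorem~\ref{thm:main}(ii) rules out additive error $(1-\epsilon)\alpha$ for the logarithm, which is ratio $e^{(1-\epsilon)\alpha}$ for the product.
\end{proof}

\end{document}
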